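# On the models that censoring can make a misspecified adaptive lasso select

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a misspecified proportional hazards model, the adaptive lasso selects the nonzero components of a least false parameter. We ask which values this parameter can take when only the censoring is varied, always remaining independent of the failure time given the covariates. Suppose that the covariates have a density and finite exponential moments, and that the hazard is regular and violates the working model on an open set of covariate values. We prove that every vector outside a single line is then attained, using heavy but conditionally exponential censoring. In a single-index model with at least two active covariates, censoring can therefore produce any nonempty selected model with any signs. For gamma and inverse Gaussian frailties and covariates of full support, the attainable set is found exactly. Arbitrarily small changes to a censoring hazard bounded away from zero suffice to add any set of variables. We also give a necessary and sufficient condition on the covariates and the censoring for an irrelevant variable to keep a zero coefficient under all regular failure time models.

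*Some key words:* Adaptive lasso; Covariate-dependent censoring; Frailty; Least false parameter; Model misspecification; Selection consistency.

## 1. INTRODUCTION

Penalized partial likelihood is a standard way of choosing covariates in the proportional hazards model (Cox, 1972). When the model is correct, the adaptive lasso is selection consistent (Zou, 2006; Zhang & Lu, 2007), even if censoring depends on the covariates. When the model is wrong, the partial likelihood estimator converges to a least false parameter (Struthers & Kalbfleisch, 1986; Lin & Wei, 1989), and Lu et al. (2012) proved that the adaptive lasso recovers its nonzero components. Building on Li & Duan (1989) and Kosorok et al. (2004), they identified these components with the true variables in frailty models, under a linearity condition on the covariates and independent censoring.

It is well known that the least false parameter depends on the censoring (Xu & O'Quigley, 2000). Under frailty, for example, censoring changes the degree of attenuation (Henderson & Oman, 1999). For covariate-dependent censoring, the closest results concern one null coefficient. Kong & Slud (1997) and DiRienzo & Lagakos (2001) gave conditions on the censoring under which an ineffective randomized treatment keeps a zero coefficient. Gabriel et al. (2023) extended this property to propensity-weighted fits, and Van Lancker et al. (2020) studied the bias caused by discarding predictors of censoring. These works provide sufficient conditions for the absence of bias and examples of its presence. To our knowledge, the set of values that censoring can produce has not been described.

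We fix the joint distribution of the failure time and the covariates and ask which models the censoring alone can make the adaptive lasso select. In § 2 we show, for continuous covariates and a smooth misspecified hazard, that the least false parameter ranges over the whole space apart from a subset of one line. The size of the misspecification plays no role. In § 3 we characterize the censoring mechanisms that never give an irrelevant covariate a nonzero coefficient. Examples follow in § 4, and proofs are in the Appendix.

The geometry has precedents in least squares. A matrix-weighted average of two vectors can lie almost anywhere (Chamberlain & Leamer, 1976), and Buja et al. (2019) relate misspecification to sensitivity under reweighting of the covariates. Our separation argument is analogous to the notion of a nonfit in Rousseeuw & Hubert (1999). Censoring is a constrained form of reweighting: the weights start at one and decrease with time, and they enter the score nonlinearly through the risk sets.

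## 2. VARIABLE SELECTION UNDER COVARIATE-DEPENDENT CENSORING

Let $T$ be a failure time, $C$ a censoring time and $X$ a $p$-dimensional covariate with distribution $P$, where $p$ is fixed. Throughout, $T$ and $C$ are independent given $X$. The study ends at $\tau<\infty$, and we observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C,\tau)$ and $\Delta=I\{T\le\min(C,\tau)\}$. Let $\lambda(t\mid x)$ and $S(t\mid x)$ be the true conditional hazard and survival functions of $T$.

*Condition 1.* The covariance matrix of $X$ is nonsingular, and $E(e^{b'X})<\infty$ for all $b\in\mathbb R^p$.

*Condition 2.* The hazard is positive and continuous on $(0,\tau]\times\mathbb R^p$, and $\lambda(t\mid x)\le k(t)e^{K\|x\|}$ for some constant $K$ and integrable function $k$.

By a censoring law we mean a function $G(t\mid x)=\mathrm{pr}(C\ge t\mid X=x)$ that is continuous in $t\in[0,\tau]$ and has $G(\tau\mid x)>0$ for all $x$. We call it exponential if $G(t\mid x)=e^{-t\mu(x)}$ for a bounded continuous function $\mu\ge0$. Under an exponential law, the conditional probability of escaping censoring until $\tau$ is bounded away from zero.

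The working model is $\lambda_0(t)e^{b'x}$. For given $b$ and $G$, put $y(t,x)=G(t\mid x)S(t\mid x)$ and

$$
\bar x(t)=\frac{E\{Xy(t,X)e^{b'X}\}}{E\{y(t,X)e^{b'X}\}},\qquad 
d(t,x)=\lambda(t\mid x)-\frac{E\{y(t,X)\lambda(t\mid X)\}}{E\{y(t,X)e^{b'X}\}}\,e^{b'x}.
$$

Then $E\{y(t,X)d(t,X)\}=0$, and the limiting partial likelihood score is

$$
U(b;G)=\int_0^\tau E[\{X-\bar x(t)\}y(t,X)\lambda(t\mid X)]\,dt=\int_0^\tau E\{Xy(t,X)d(t,X)\}\,dt. \tag{1}
$$

By Lemma A1, it has a unique zero $\beta^*(G)$, the least false parameter.

The adaptive lasso estimator $\hat\beta$ maximizes the log partial likelihood minus $\lambda_n\sum_j|b_j|/|\tilde\beta_j|$, where $\tilde\beta$ is the unpenalized estimator, $\lambda_n\to\infty$ and $n^{-1/2}\lambda_n\to0$. Theorem 2 of Lu et al. (2012) states that the zero components of $\beta^*(G)$ are estimated as zero with probability tending to one, and that the others are estimated consistently and asymptotically normally. Its hypotheses follow from Conditions 1–2; see Lemma A1. Hence

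$$
\mathrm{pr}[\mathrm{sign}(\hat\beta)=\mathrm{sign}\{\beta^*(G)\}]\to1,
$$

and we say that the sign vector $\mathrm{sign}\{\beta^*(G)\}\in\{-1,0,1\}^p$ is selected under $G$.

Let $\mathcal R$ be the set of values of $\beta^*(G)$ over all censoring laws, and let $\mathcal R_e\subseteq\mathcal R$ be the set of values over exponential laws. If the working model is correct, both sets consist of the true coefficient alone. We consider the opposite case.

*Condition 3.* The covariate has a Lebesgue density. Its support contains a nonempty connected open set $O$ such that $\lambda(t\mid\cdot)$ is twice continuously differentiable on $O$ for each $t$, and $\lambda$ is not of the form $\lambda_0(t)e^{b'x}$ on $(0,\tau]\times O$.

**THEOREM 1.** *Assume that Conditions 1–3 hold. Then there is an affine line $\mathcal L$ such that $\mathbb R^p\setminus\mathcal L\subseteq\mathcal R_e$. If $\lambda(t\mid x)$ depends on $x$ only through $\beta_0'x$, then one may take $\mathcal L=\{c\beta_0:c\in\mathbb R\}$.*

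The covariates may be bounded, and the hazard may be arbitrarily close to a proportional one. The vectors having a given sign pattern with at least two nonzero entries do not lie in a line. Moreover, an open coordinate half-axis does not meet the span of a vector with two nonzero components. This gives the following consequence.

**COROLLARY 1.** *Under Conditions 1–3, every sign vector with at least two nonzero entries is selected under some exponential censoring law. If the hazard depends on $x$ only through $\beta_0'x$, and $\beta_0$ has at least two nonzero components, then the same holds for every nonzero sign vector.*

The exceptional line cannot be removed. Consider the frailty model

$$
S(t\mid x)=L\{\Lambda_0(t)e^{\beta_0'x}\},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds, \tag{2}
$$

where $\lambda_0$ is positive, continuous and integrable on $(0,\tau]$, and $L$ is the Laplace transform of a frailty with mean one and variance $\sigma^2\in(0,\infty)$. Its hazard is at most $\lambda_0(t)e^{\beta_0'x}$ and satisfies Condition 2. The family of Hougaard (1986) gives

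$$
\lambda(t\mid x)=\lambda_0(t)e^{\beta_0'x}\{1+\theta\Lambda_0(t)e^{\beta_0'x}\}^{\alpha-1}\qquad(\theta>0,\ 0\le\alpha<1). \tag{3}
$$

The frailty is gamma when $\alpha=0$ and inverse Gaussian when $\alpha=1/2$. The case $\alpha=0$, $\theta=1$ is the proportional odds model.

**THEOREM 2.** *Assume that Condition 1 holds, that $X$ has a density and support $\mathbb R^p$, and that the hazard is (3) with $\beta_0\ne0$. Then*

$$
\mathcal R=\mathcal R_e=\mathbb R^p\setminus\{c\beta_0: c\le\alpha\ \text{ or }\ c\ge1\}.
$$

For $p=1$, Theorem 2 says that censoring can only alter the amount of attenuation. For $p\ge2$, attenuation constrains the least false parameter along the true direction and nowhere else.

The censoring constructed for these theorems is heavy, since it quickly removes most subjects whose covariates are not near one of finitely many points. To add variables to the selected model, much less is needed.

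**THEOREM 3.** *Assume that Conditions 1–3 hold, and let $G_0$ be a censoring law with hazard $\mu_0(t\mid x)$ bounded away from zero. For every $\varepsilon>0$, the set*

$$
\{\beta^*(G): G\text{ has a hazard }\mu\text{ with }\sup_{t,x}|\mu(t\mid x)-\mu_0(t\mid x)|\le\varepsilon\}
$$

*contains a neighbourhood of $\beta^*(G_0)$. In particular, every sign vector that agrees with $\mathrm{sign}\{\beta^*(G_0)\}$ on the nonzero components of $\beta^*(G_0)$ is selected under one of these laws.*

Taking $\mu_0$ to be a small constant makes the probability of censoring before $\tau$ as small as desired.

## 3. CENSORING THAT PRESERVES ZERO COEFFICIENTS

We now fix the distribution of $(X,C)$ and vary the failure time model. Condition 3 is not needed, so discrete covariates are allowed. Let $X_{-j}$ denote $X$ without its $j$th component. We call $X_j$ protected if $\beta_j^*(G)=0$ for every hazard that satisfies Condition 2 and does not depend on $x_j$.

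**THEOREM 4.** *Assume that Condition 1 holds. Fix a censoring law $G$, an index $j$, and one frailty distribution with mean one and finite positive variance. The following statements are equivalent.*

(a) *There are a function $a(t)$ and a vector $\omega$, not depending on $t$, such that*
$$
E(X_j\mid X_{-j},\,C\ge t)=a(t)+\omega'X_{-j}\qquad(0\le t\le\tau).
$$

(b) *The covariate $X_j$ is protected.*

(c) *In model (2) with the given frailty, $\beta_j^*(G)=0$ for every $\lambda_0$ and every $\beta_0$ with $\beta_{0j}=0$.*

Thus censoring may move the intercept of the regression of $X_j$ on the other covariates, but it must preserve both linearity and the slopes. Kong & Slud (1997) take $X_j$ independent of $X_{-j}$, with a censoring hazard additive in the two, which gives (a) with $\omega=0$. Linearity of $E(X_j\mid X_{-j})$ plays the corresponding role in uncensored generalized linear models (Shah & Bühlmann, 2023). The sufficiency of (a) combines these two ideas. The main new assertion is its necessity, which holds within any single frailty family.

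For normal covariates and single-index censoring, including censoring that follows a Cox model, the condition becomes explicit.

**COROLLARY 2.** *Let $X$ be nondegenerate normal, and let $G(t\mid x)=g(t,\gamma'x)$ be a censoring law, where $\gamma\ne0$ and, for some $t$, the function $g(t,\cdot)$ is not almost everywhere constant. Then $X_j$ is protected if and only if either $\gamma_j=0$ or $\mathrm{cov}(\gamma'X,X_k)=0$ for all $k\ne j$.*

The second alternative can hold for at most one $j$. Consequently, all covariates are protected exactly when censoring depends on just one of them and that covariate is independent of the rest.

## 4. EXAMPLES

### 4.1. A design with three active covariates

Scenario 3 of Lu et al. (2012) has $X\sim N(0,\Sigma)$, with $p=10$, $\Sigma_{jk}=0.5^{|j-k|}$ and

$$
\beta_0=(1,-0.9,0,0,-0.8,0,0,0,0,0)'.
$$

Its two Pareto error models have the form (3) with $\alpha=0$. Under independent censoring, their simulations show increasingly accurate recovery of $X_1$, $X_2$ and $X_5$.

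By Theorem 2, all $3^{10}-1$ nonzero sign vectors can be selected by changing only the censoring, while the empty model cannot. For instance, under one exponential law the adaptive lasso selects $X_{10}$ alone with probability tending to one. Under another, it selects the three true variables and reverses all their signs.

With a constant censoring hazard, $\beta^*$ is a multiple of $\beta_0$. To see this, apply Theorem 4 in linear coordinates whose first component is $\beta_0'X$. The multiple lies in $(0,1)$ by Theorem 2. Theorem 3 now shows that arbitrarily light censoring before $\tau$ can produce any of the $3^7$ sign patterns on the seven irrelevant covariates.

### 4.2. Proportional hazards censoring

False selections also occur under an ordinary parametric censoring mechanism.

**PROPOSITION 1.** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, let (2) hold with $\lambda_0=\varepsilon/\tau$, and let the censoring hazard be $(\eta/\tau)e^{\gamma'x}$. Put $\rho=\gamma'\Sigma\beta_0$. If $\beta_{0j}=0$, then*

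$$
\lim_{\eta\downarrow0}\lim_{\varepsilon\downarrow0}\frac{\beta_j^*}{\varepsilon\eta}
=\frac{\sigma^2\gamma_j}{12}\{4(e^\rho-1)-3\rho\}\exp\Big(\frac{3\beta_0'\Sigma\beta_0+\gamma'\Sigma\gamma}{2}+\rho\Big).
$$

*If $\rho>0$, then for every sufficiently small $\eta>0$, and all sufficiently small $\varepsilon>0$ depending on $\eta$, the selected variables are exactly those with $\beta_{0j}\neq0$ or $\gamma_j\ne0$.*

With the covariates and $\beta_0$ of § 4.1, a censoring hazard proportional to $e^{-x_3}$ has $\rho=0.4$. In the regime of Proposition 1, the irrelevant covariate $X_3$ is selected and appears to reduce risk. Its coefficient is small, so a large sample would be needed to see this.

## 5. REMARKS

The results concern the least false parameter, so they apply to any penalty that is sign consistent for it. The difficulty does not come from a lack of identification, because $S(t\mid x)$ is identified on $[0,\tau]$ under every law considered here. Weighting by the true $1/G(t\mid X)$, as in inverse probability of censoring weighting (Robins & Finkelstein, 2000), removes $G$ from (1). Theorem 4 tells us exactly when the unweighted fit preserves a zero coefficient, through a condition involving only the covariates and the censoring.

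Several questions remain. Theorems 1–3 require continuous covariates, and we have determined the attainable part of the exceptional line only for (3). Theorem 4 concerns false inclusion and does not assert that active variables are retained. It would also be useful to know the least amount of censoring needed to remove an active variable or reverse its sign.

## APPENDIX

Dots denote derivatives of functions of a scalar argument, and $e_j$ is the $j$th unit vector. Conditions 1–2 justify the differentiations under integral signs below.

**LEMMA A1.** *Under Conditions 1–2, $U(\cdot\,;G)$ is the gradient of a function with negative definite Hessian, which has a unique maximizer on every linear subspace. Conditions 8–9 of Lu et al. (2012) hold.*

*Proof.* The function is

$$
\ell(b)=\int_0^\tau E\big(y(t,X)\lambda(t\mid X)[b'X-\log E\{y(t,X)e^{b'X}\}]\big)\,dt.
$$

Let $\mathrm{cov}_{t,b}$ denote covariance under the law whose $P$-density is proportional to $y(t,x)e^{b'x}$. This law is equivalent to $P$, so the Hessian $-\int E(y\lambda)\,\mathrm{cov}_{t,b}(X)\,dt$ is negative definite. For $v\ne0$, monotone convergence gives

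$$
\lim_{s\to\infty}v'U(sv;G)=\int_0^\tau E\{(v'X-\mathrm{ess\,sup}\,v'X)\,y\lambda\}\,dt\in[-\infty,0).
$$

Thus $\ell$ is strictly concave and tends to $-\infty$ along every ray, which proves the first assertion.

Condition 8 of Lu et al. is an exponential moment condition contained in Condition 1. Their Condition 9 can fail only if some $v'X$, with $v\neq0$, is a function of $Y$ on $\{\Delta=1\}$. This is impossible because the law of $X$ given $Y=t$ and $\Delta=1$ is equivalent to $P$. $\square$

**LEMMA A2.** *Assume Conditions 1–2, and suppose that $X$ has a density and that its support contains an open set $O$. Fix $b\in\mathbb R^p$ and $x_0\in O$, and define*

$$
R(\mu,x)=\int_0^\tau e^{-\mu t}S(t\mid x)\{\lambda(t\mid x)-\lambda(t\mid x_0)e^{b'(x-x_0)}\}\,dt .
$$

*If $b\notin\mathcal R_e$, then there is $v\ne0$ such that*

$$
v'(x-x_0)R(\mu,x)\ge0\qquad(x\in O,\ \mu\ge0). \tag{A1}
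$$

*Proof.* Suppose that no such $v$ exists. We construct an exponential law with $U(b;G)=0$.

The convex cone generated by the vectors $(x-x_0)R(\mu,x)$ lies in no closed half-space, so it is $\mathbb R^p$. Hence finitely many of these vectors, $r_i=(x_i-x_0)R(\mu_i,x_i)$ $(i=1,\dots,I)$, generate $\mathbb R^p$ as a cone. Choose nonnegative coefficient vectors $w^{k+}$, $w^{k-}$ and $w^0$ representing $e_k$, $-e_k$ and $-\sum_i r_i$. For $z$ in the closed unit ball $\mathcal D$, set

$$
w_i(z)=1+w_i^0+\sum_{k=1}^p\{\max(z_k,0)w_i^{k+}+\max(-z_k,0)w_i^{k-}\}.
$$

These weights are positive and continuous, and $\sum_iw_i(z)r_i=z$. Since $R$ is continuous in $x$, we may move the $x_i$ slightly, keeping the weights fixed, so that $x_0,\dots,x_I$ are distinct and $F(z)=\sum_iw_i(z)r_i$ satisfies

$$
\sup_{z\in\mathcal D}\|F(z)-z\|<1. \tag{A2}
$$

Inequality (A2) survives sufficiently small uniform changes of $F$. We make three such changes.

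For a family $Q=(Q_t)$ of finite measures, write

$$
\lambda_Q(t)=\frac{\int S(t\mid x)\lambda(t\mid x)\,Q_t(dx)}{\int S(t\mid x)e^{b'x}\,Q_t(dx)},
$$

$$
\mathcal U(Q)=\int_0^\tau\!\!\int(x-x_0)S(t\mid x)\{\lambda(t\mid x)-\lambda_Q(t)e^{b'x}\}\,Q_t(dx)\,dt .
$$

Then $\mathcal U(cQ)=c\,\mathcal U(Q)$ for $c>0$, and $\mathcal U(Q)=U(b;G)$ when $Q_t(dx)=G(t\mid x)P(dx)$. For measures on a fixed compact set, $\lambda_Q(t)$ is at most a constant multiple of $k(t)$. This provides domination in the first two steps.

*Step 1: point masses.* Let

$$
Q_t^{(1)}=\delta_{x_0}+\varepsilon\sum_{i=1}^Iw_i(z)e^{-\mu_it}\delta_{x_i}.
$$

As $\varepsilon\downarrow0$, $\lambda_{Q^{(1)}}(t)\to\lambda(t\mid x_0)e^{-b'x_0}$ for each $t>0$, uniformly in $z$. The integrand of $\mathcal U$ vanishes at $x_0$, so $\varepsilon^{-1}\mathcal U(Q^{(1)})\to\sum_iw_i(z)r_i$ uniformly. Fix $\varepsilon$ so that $\varepsilon^{-1}\mathcal U(Q^{(1)})$ satisfies (A2).

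*Step 2: small balls.* For small radii, the probability of a ball centred at $x_i$ is a continuous, strictly increasing function of its radius, starting from zero. For small $\pi>0$ there are therefore disjoint closed balls $B_i\subset O$, centred at $x_i$, with

$$
P(B_0)=\pi,\qquad P(B_i)=\pi\varepsilon w_i(z)\quad(i=1,\dots,I).
$$

Their radii are continuous in $z$ and tend to zero uniformly as $\pi\downarrow0$. Put $\mu_0=0$ and $Q_t^{(2)}=\sum_{i=0}^Ie^{-\mu_it}P(\cdot\cap B_i)$. Since $S$ and $\lambda$ are continuous in $x$, we have $\pi^{-1}\mathcal U(Q^{(2)})\to\mathcal U(Q^{(1)})$ uniformly in $z$. Fix $\pi$ so that $(\pi\varepsilon)^{-1}\mathcal U(Q^{(2)})$ satisfies (A2).

*Step 3: a censoring rate.* Let $G_{M,z}$ be the exponential law with the bounded continuous rate

$$
\mu_{M,z}(x)=\min\Big[M,\ \min_{0\le i\le I}\{\mu_i+M\,\mathrm{dist}(x,B_i)\}\Big].
$$

Suppose that $M\to\infty$ and $z_M\to z$. For $t>0$, the function $G_{M,z_M}(t\mid x)$ converges to $\sum_ie^{-\mu_it}I(x\in B_i)$, with the balls evaluated at $z$, except possibly on their boundaries, which are $P$-null. The rate vanishes on $B_0$, so the denominator of $\lambda_Q(t)$ is at least $\int_{B_0}S(\tau\mid x)e^{b'x}P(dx)>0$. Dominated convergence gives $U(b;G_{M,z_M})\to\mathcal U(Q^{(2)})$. As $\mathcal D$ is compact, the convergence is uniform in $z$.

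For large $M$, the continuous function $F(z)=(\pi\varepsilon)^{-1}U(b;G_{M,z})$ therefore satisfies (A2). The map $z\mapsto z-F(z)$ sends $\mathcal D$ into itself and has a fixed point by Brouwer's theorem. At that point $U(b;G_{M,z})=0$, so $b\in\mathcal R_e$. $\square$

*Proof of Theorem 1.* Put $f_t(x)=\log\lambda(t\mid x)$. Let $b\notin\mathcal R_e$ and $x_0\in O$, and take $v=v(b,x_0)$ from Lemma A2.

Suppose that $x\in O$ and $v'(x-x_0)=0$. Applying (A1) at $x+sv$ and letting $s\to0$ from both sides gives $R(\mu,x)=0$ for all $\mu\ge0$. Uniqueness of Laplace transforms and continuity in $t$ yield

$$
f_t(x)-f_t(x_0)=b'(x-x_0)\qquad(0<t\le\tau).
$$

Differentiating once and twice within this hyperplane, we obtain, for all $t$,

$$
\nabla f_t(x_0)\in b+\mathbb Rv,\qquad u'\nabla^2f_t(x_0)u=0\quad(u\perp v). \tag{A3}
$$

Suppose first that $\nabla f_s(x_0)\ne\nabla f_t(x_0)$ for some $s$, $t$ and $x_0\in O$. By (A3), every $b\notin\mathcal R_e$ lies on the line through these two gradients, as required.

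Otherwise $\nabla f_t(x)=g(x)$ does not depend on $t$. By Condition 3, $g$ is not constant on the connected set $O$. Hence the Hessian $H(x)=\nabla^2f_t(x)$ is nonzero on a nonempty open set $O_1\subseteq O$. Suppose that $b_1,b_2,b_3\notin\mathcal R_e$ are not collinear.

A nonzero quadratic form vanishes on at most two hyperplanes through the origin, since each supplies a linear factor. At each $x\in O_1$, two of the three vectors $v(b_i,x)$ are therefore parallel. By (A3), $g(x)$ lies on the line through the corresponding two points $b_i$. Thus $O_1$ is covered by the three relatively closed sets on which $g$ belongs to one of these lines, and one of the sets has an interior point $x$.

After relabelling, $g$ takes values near $x$ in the line through $b_1$ and $b_2$. The symmetric matrix $H(x)$ is then a nonzero multiple of $(b_1-b_2)(b_1-b_2)'$. The second part of (A3) forces $v(b_3,x)$ to be parallel to $b_1-b_2$, and the first part puts $b_3$ on the same line. This contradiction shows that the complement of $\mathcal R_e$ lies in a line.

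In a single-index model, all gradients are multiples of $\beta_0$, so in the first case the line is $\mathbb R\beta_0$. In the second case $H(x)$ is a nonzero multiple of $\beta_0\beta_0'$ on $O_1$. Then $v$ is parallel to $\beta_0$, and (A3) again gives $b\in\mathbb R\beta_0$. $\square$

*Proof of Theorem 2.* Write $u=\beta_0'x$. Under (3),

$$
\frac{\partial\log\lambda}{\partial u}=1-(1-\alpha)\frac{\theta\Lambda_0(t)e^u}{1+\theta\Lambda_0(t)e^u}\in(\alpha,1).
$$

This derivative is not constant, so Theorem 1 applies with $O=\mathbb R^p$. It remains to consider $b=c\beta_0$. For any censoring law, (1) gives

$$
\beta_0'U(b;G)=\int_0^\tau E\{y(t,X)e^{b'X}\}\,\mathrm{cov}_{t,b}\{\beta_0'X,\ \lambda(t\mid X)e^{-c\beta_0'X}\}\,dt .
$$

The function $\lambda e^{-cu}$ is strictly increasing in $u$ if $c\le\alpha$, and strictly decreasing if $c\ge1$. In either case the integral is nonzero, so $b\notin\mathcal R$.

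Now let $\alpha<c<1$, and write $u_0=\beta_0'x_0$. The cumulative hazard $\Lambda(\tau\mid x_0)$ is $O(u_0+e^{\alpha u_0})$ as $u_0\to\infty$. We can thus fix $x_0$ with $u_0>0$ so large that

$$
R(0,0)\ge1-S(\tau\mid0)-e^{-cu_0}\Lambda(\tau\mid x_0)>0 .
$$

Suppose that $b\notin\mathcal R_e$, and let $v$ satisfy (A1). If $u>u_0$, then

$$
\lim_{t\downarrow0}\frac{\lambda(t\mid x)}{\lambda(t\mid x_0)e^{c(u-u_0)}}=e^{(1-c)(u-u_0)}>1 .
$$

The integrand of $R(\mu,x)$ is therefore positive on an initial interval, and $R(\mu,x)>0$ for large $\mu$. Hence $v'(x-x_0)\ge0$ whenever $\beta_0'(x-x_0)>0$, so $v$ is a positive multiple of $\beta_0$. But then (A1) fails at $x=0$, $\mu=0$. Thus $b\in\mathcal R_e$. $\square$

*Proof of Theorem 3.* Evaluate $y$, $\bar x$ and $d$ at $G_0$ and $b=\beta^*(G_0)$. For a bounded continuous function $h$ on $[0,\tau]\times\mathbb R^p$, let $H(t,x)=\int_0^th(s,x)\,ds$. Differentiating both $y$ and $\bar x$ in (1) shows that the derivative of $U(b;G_0e^{-\eta H})$ at $\eta=0$ is $-J(h)$, where

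$$
J(h)=\int_0^\tau E[H(t,X)\{X-\bar x(t)\}y(t,X)d(t,X)]\,dt .
$$

We claim that the linear map $J$ is onto $\mathbb R^p$. Otherwise $v'J(h)=0$ for all $h$ and some $v\neq0$. By Fubini's theorem,

$$
\int_s^\tau v'\{x-\bar x(t)\}y(t,x)d(t,x)\,dt=0
$$

for almost every $(s,x)$, with respect to $ds\times P$. Differentiating in $s$ shows that the integrand vanishes almost everywhere. Since $y>0$ and hyperplanes are $P$-null, $d=0$ almost everywhere. By continuity, $\lambda(t\mid x)e^{-b'x}$ is constant in $x\in O$ for almost every $t$, and hence for every $t$. This contradicts Condition 3.

Choose $h_1,\dots,h_p$ with $J(h_1),\dots,J(h_p)$ linearly independent. For $\eta$ near zero in $\mathbb R^p$, the function $\mu_0+\sum_i\eta_ih_i$ is nonnegative and within $\varepsilon$ of $\mu_0$. Let $G_\eta$ be the law with this hazard. By Lemma A1 and the implicit function theorem, $\eta\mapsto\beta^*(G_\eta)$ is continuously differentiable, with nonsingular derivative at zero. The inverse function theorem completes the proof. $\square$

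For the remaining proofs, define

$$
Z_t(\beta)=E\{G(t\mid X)e^{\beta'X}\},\qquad m_t=\nabla\log Z_t,\qquad V_t=\nabla^2\log Z_t,
$$

$$
A_t(\beta)=Z_t(\beta)V_t(\beta),\qquad D_t(\beta)=Z_t(2\beta)\{m_t(2\beta)-m_t(\beta)\}.
$$

These quantities are continuous in $t$ and real analytic in $\beta$, and $V_t$ is positive definite.

**LEMMA A3.** *Assume Condition 1 and model (2), with coefficient $\beta$ and $\lambda_0=\varepsilon\nu$. Here $\nu$ is a positive continuous probability density on $[0,\tau]$, with distribution function $N$. As $\varepsilon\downarrow0$,*

$$
\beta^*(G)=\beta-\varepsilon\sigma^2\Big\{\int_0^\tau A_t(\beta)\nu(t)\,dt\Big\}^{-1}\int_0^\tau D_t(\beta)N(t)\nu(t)\,dt+o(\varepsilon). \tag{A4}
$$

*Proof.* The rescaled score is

$$
\Phi(\varepsilon,b)=\varepsilon^{-1}U(b;G)=-\int_0^\tau E\big[\{X-\bar x(t)\}G(t\mid X)e^{\beta'X}\dot L\{\varepsilon N(t)e^{\beta'X}\}\big]\nu(t)\,dt .
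$$

Since $L$, $\dot L$ and $\ddot L$ are bounded and continuous on $[0,\infty)$, the right-hand side is continuously differentiable for $\varepsilon\ge0$. Setting $\Phi(-\varepsilon,b)=2\Phi(0,b)-\Phi(\varepsilon,b)$ extends it across zero with the same property.

At $\varepsilon=0$ we have $\bar x(t)=m_t(b)$. Thus $\Phi(0,\beta)=0$ and $\partial_b\Phi(0,\beta)=-\int A_t\nu\,dt$. Also, $\partial_\varepsilon\bar x(t)=-N(t)D_t(\beta)/Z_t(\beta)$ at $(0,\beta)$. Using $\dot L(0)=-1$ and $\ddot L(0)=1+\sigma^2$, we find

$$
\partial_\varepsilon\Phi(0,\beta)=\{1-(1+\sigma^2)\}\int_0^\tau D_t(\beta)N(t)\nu(t)\,dt .
$$

The implicit function theorem gives (A4). $\square$

*Proof of Theorem 4.* Let $\mathcal H=\{\beta:\beta_j=0\}$. Assume (a), and let the hazard be free of $x_j$. Let $b$ maximize $\ell$ over $\mathcal H$, so that $U_{-j}(b;G)=0$. Both $S$ and $d$ are functions of $(t,x_{-j})$. Conditioning in (1) gives

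$$
U_j(b;G)=\int_0^\tau E[\{a(t)+\omega'X_{-j}\}y(t,X)d(t,X)]\,dt=\omega'U_{-j}(b;G)=0,
$$

because $E(yd)=0$ for each $t$. Hence $\beta^*(G)=b$, proving (b). Clearly (b) implies (c).

Assume (c). For $\beta\in\mathcal H$, the $j$th component of the first-order term in (A4) vanishes for every $\nu$. Fix $s\le t$, and let $\nu$ converge weakly to $(\delta_s+\delta_t)/2$. The measure with density $N\nu$ has distribution function $N^2/2$, so it converges to $(\delta_s+3\delta_t)/8$. Therefore

$$
e_j'\{A_s(\beta)+A_t(\beta)\}^{-1}\{D_s(\beta)+3D_t(\beta)\}=0\qquad(\beta\in\mathcal H). \tag{A5}
$$

We first prove linearity at each time. Taking $s=t$ in (A5) shows that, for $\beta\in\mathcal H$, the vector

$$
\zeta(\beta)=V_t(\beta)^{-1}\{m_t(2\beta)-m_t(\beta)\}=\beta+O(\|\beta\|^2)
$$

belongs to $\mathcal H$. Let $w_t$ be the multiple of $V_t(0)^{-1}e_j$ whose $j$th component is one. Define $\phi(\beta)=w_t'\{m_t(\beta)-m_t(0)\}$ on $\mathcal H$. Its derivative in a direction $u\in\mathcal H$ is $w_t'V_t(\beta)u$, so $\phi$ and its first derivative vanish at zero. Moreover,

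$$
\phi(2\beta)-\phi(\beta)=w_t'V_t(\beta)\zeta(\beta)=\nabla\phi(\beta)'\zeta(\beta).
$$

If $\phi$ were not identically zero, its Taylor series would have a first nonzero homogeneous term $\phi_q$, of degree $q\ge2$. Comparing terms of degree $q$ and using Euler's identity would give $(2^q-1)\phi_q=q\phi_q$, which is impossible. Thus

$$
E[w_t'\{X-m_t(0)\}e^{\beta'X}\mid C\ge t]=0\qquad(\beta\in\mathcal H).
$$

By uniqueness of Laplace transforms, $E(w_t'X\mid X_{-j},C\ge t)=w_t'm_t(0)$. This is the required linearity, with slope vector $-(w_t)_{-j}$.

It remains to show that $w_s=w_t$. Evaluate $A_s$ and $A_t$ at zero, and put $w=(A_s+A_t)^{-1}e_j$. For $\beta\in\mathcal H$, the terms of first order in (A5) give $w'(A_s+3A_t)\beta=0$, while the definition of $w$ gives $w'(A_s+A_t)\beta=0$. Hence $A_sw$ and $A_tw$ are both multiples of $e_j$. The nonzero vector $w$ is therefore parallel to both $w_s$ and $w_t$, so $w_s=w_t$. This proves (a). $\square$

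*Proof of Corollary 2.* Let $\xi=X_j-E(X_j\mid X_{-j})$, which is normal and independent of $X_{-j}$. Write $\gamma'X=\gamma_j\xi+V$, where $V$ is affine in $X_{-j}$. Then $V$ is constant exactly when $\mathrm{cov}(\gamma'X,X_k)=0$ for all $k\ne j$.

The slope in Theorem 4(a) is determined at $t=0$. That condition is thus equivalent to the existence, for each $t$, of a constant $a_t$ with

$$
E\{(\xi-a_t)g(t,\gamma_j\xi+V)\mid X_{-j}\}=0. \tag{A6}
$$

This holds if $\gamma_j=0$ or $V$ is constant. Otherwise $V$ has a positive density on $\mathbb R$. Let $\psi(v)=E\{g(t,\gamma_j\xi+v)\}$, a smooth, positive and bounded function. Differentiating the normal density shows that (A6) is equivalent to

$$
\gamma_j\,\mathrm{var}(\xi)\,\dot\psi(v)=a_t\psi(v)\qquad(v\in\mathbb R).
$$

Boundedness forces $\psi$ to be constant. Convolution with a normal density is injective on bounded functions, up to null sets. Hence $g(t,\cdot)$ would be almost everywhere constant for every $t$, contrary to assumption. $\square$

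*Proof of Proposition 1.* Apply Lemma A3 with $\nu=1/\tau$ and $N(t)=t/\tau$. Exponential tilting of the normal law gives

$$
\log Z_t(\beta)=\beta'\Sigma\beta/2+h_t(\gamma'\Sigma\beta),\qquad h_t(s)=\log E\exp\{-\eta N(t)e^{\gamma'X+s}\}.
$$

Thus $m_t(\beta)=\Sigma(\beta+\gamma\dot h_t)$ and $V_t(\beta)=\Sigma+\Sigma\gamma\gamma'\Sigma\,\ddot h_t$, with the derivatives evaluated at $\gamma'\Sigma\beta$.

Let $M_1$ and $M_2$ be the integrals over $t$ of $Z_t(\beta_0)\nu$ and $Z_t(2\beta_0)N\nu$. Let $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$ denote the corresponding weighted averages. Substitution shows that the vector multiplying $-\varepsilon\sigma^2$ in (A4) is $(M_2/M_1)(\beta_0+\kappa\gamma)$, where

$$
\kappa=\frac{\langle\dot h_t(2\rho)-\dot h_t(\rho)\rangle_2-\rho\langle\ddot h_t(\rho)\rangle_1}{1+\gamma'\Sigma\gamma\,\langle\ddot h_t(\rho)\rangle_1}.
$$

As $\eta\downarrow0$, both $\dot h_t(s)$ and $\ddot h_t(s)$ equal $-\eta N(t)\exp(s+\gamma'\Sigma\gamma/2)+O(\eta^2)$, uniformly in $t$. Also $\langle N\rangle_1\to1/2$, $\langle N\rangle_2\to2/3$ and $M_2/M_1\to\exp(3\beta_0'\Sigma\beta_0/2)/2$. Consequently,

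$$
\kappa/\eta\to-\exp(\rho+\gamma'\Sigma\gamma/2)\{4(e^\rho-1)-3\rho\}/6,
$$

which gives the stated limit.

If $\rho>0$, then $4(e^\rho-1)-3\rho>0$, so the components with $\beta_{0j}=0$ and $\gamma_j\ne0$ are nonzero in the stated regime. Those with $\beta_{0j}\ne0$ are nonzero because $\beta^*\to\beta_0$ as $\varepsilon\downarrow0$. The remaining components vanish by Corollary 2. $\square$
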